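# How Many Asymptotic Cones Do Second-Order Optimality Conditions Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient optimality conditions based on the asymptotic second-order tangent cone require a strict inequality on that cone. We study what happens when this inequality fails, for finite-dimensional problems with $C^{1,1}$ data and a closed convex target set under Robinson's constraint qualification. Iterating the asymptotic cone restores sufficiency, and we bound the number of iterations in terms of a face of the normal cone. Whenever the bound is positive, it is attained by a convex feasible set, for every convex tangent cone and every stationary gradient that does not vanish on it. For semialgebraic feasible sets in $\mathbb R^n$ and $C^2$ objectives, the linear perturbations that need $m\ge1$ iterations form a set of dimension at most $n-m-1$. This is sharp for $m\le n-2$. In contrast, for $n\ge3$ there is a compact convex set that needs $n-2$ iterations on a set of perturbations of Hausdorff dimension $n$. A linear control system with four states, two controls and fixed convex constraints needs exactly $2N-3$ iterations at horizon $N\ge2$.

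**Mathematics Subject Classification.** 90C46, 49J53, 52A20, 14P10, 93C55.

**Keywords.** Second-order optimality condition, Asymptotic second-order tangent cone, Lower bound, Semialgebraic set, Discrete optimal control.

## 1. Introduction

Second-order tangent sets describe a feasible set along parabolas, and a sequence of feasible points need not follow any parabola. Penot [16] introduced the asymptotic second-order tangent cone to account for the other sequences. Jiménez and Novo [11] used it in vector optimization, and Huy and Tuyen [10] combined it with the symmetric second-order subdifferential $\partial_S^2f$ of a $C^{1,1}$ function. Recent applications to directional optimality and weak sharp minima appear in [12, 15].

Thuy and Toan [18] developed this approach for the problem

$$
(P)\qquad \text{minimize } f(z)\quad\text{subject to}\quad z\in\Omega:=\{z\in\mathbb R^n: H(z)=0,\ F(z)\in D\},
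$$

where $D$ is closed and convex. Let $z_0$ be stationary and put $\lambda=\nabla f(z_0)$. In terms of $\Omega$, their sufficient condition [18, Theorem 3.4] asks that every nonzero critical direction $v$ satisfy

$$
\langle\lambda,u\rangle>0\quad\text{for all } u\in T''(\Omega;z_0,v)\cap v^\perp\setminus\{0\},\tag{1}
$$

$$
\langle\lambda,w\rangle+\langle z^*,v\rangle>0\quad\text{for all } w\in T^2(\Omega;z_0,v)\cap v^\perp,\ z^*\in\partial^2_Sf(z_0)(v).\tag{2}
$$

Condition (1) is restrictive. It already fails when a nonzero linear function is minimized over a ball in $\mathbb R^3$. We ask how far it can be weakened, and what information is missing when it fails.

Earlier work avoids (1) in three ways. Bonnans et al. [2] and Mohammadi et al. [14] assume second-order or parabolic regularity, under which parabolas suffice. The conditions in [1, 6, 17] use second subderivatives or curvature functionals, which are lower limits over all sequences. Drusvyatskiy et al. [8] show that parabolas suffice for generic linear perturbations of semialgebraic problems. None of these measures how much tangent sets miss in the remaining cases.

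To measure this, we apply the asymptotic construction again, modulo a vector that gives equality in (1), and continue in the same way. The *depth* is the number of steps after which the resulting conditions characterize quadratic growth for all $C^2$ objectives with gradient $\lambda$.

Let $V$ be the orthogonal complement of the smallest face of the normal cone containing $-\lambda$. Let $L$ be the span of the critical directions whose adjacent asymptotic cone is nonempty. Under Robinson's constraint qualification, (1) is equivalent to $\dim V\le1$, and

$$
\text{depth}\le\big(\dim V-\max\{1,\dim L\}\big)_+ .
$$

Our main result, Theorem 3.3, is a matching lower bound for every convex tangent cone, every stationary $\lambda$ not vanishing on it, and every subspace $L$ spanned by critical directions. When the bound is positive, it gives two convex sets with the same tangent data below that depth. The point is a strict minimizer of order two on one set and is not a local minimizer on the other.

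Section 2 contains the definitions and auxiliary results. Section 3 proves the two bounds and a sharp estimate of how often each depth occurs on a semialgebraic set. Section 4 shows that no such estimate holds for general convex sets, and gives a control problem whose depth grows linearly with the horizon.

## 2. Preliminaries and Auxiliary Results

### 2.1. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $d(\cdot,A)$ for the distance to $A$. For positive quantities, $\alpha\gg\beta$ means $\beta/\alpha\to0$, and $\alpha\asymp\beta$ means that both ratios stay bounded.

Put $G=(H,F)$ and $C=\{0\}\times D$, so that $\Omega=G^{-1}(C)$. Throughout, $f$ and $G$ have locally Lipschitz derivatives, and *Robinson's constraint qualification* holds at $z_0\in\Omega$:

$$
\nabla G(z_0)\mathbb R^n-\operatorname{cone}(C-G(z_0))\ \text{ is the whole space}.
$$

This follows from the surjectivity and regularity assumptions in [18]. It is automatic when $\Omega$ is convex and $G$ is the identity. By [3, Theorem 2.87 and Corollary 2.91], the tangent cone $T:=T(\Omega;z_0)$ is convex, and there is $\kappa>0$ with

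$$
d(z,\Omega)\le\kappa\, d(G(z),C)\quad\text{for } z\text{ near }z_0.\tag{3}
$$

Let $T^+=\{\mu:\langle\mu,v\rangle\ge0\ \forall v\in T\}$. The point $z_0$ is *stationary* if $\lambda=\nabla f(z_0)\in T^+$. Every local minimizer is stationary, and we assume stationarity from now on. The *critical cone* is $K=T\cap\lambda^\perp$.

The set $\partial_S^2f(z_0)(v)$ is the union of the lower and upper limiting subdifferentials of $\langle v,\nabla f(\cdot)\rangle$ at $z_0$. It is compact, and its convex hull is the Clarke subdifferential of that function. For $f\in C^2$ it equals $\{\nabla^2f(z_0)v\}$.

Let $v\ne0$ and let $U$ be a subspace. We denote by $T^2(\Omega;z_0,v\,|\,U)$ the set of limits of sequences $w_k$ such that

$$
z_0+t_k(v+p_k)+\tfrac12t_k^2w_k\in\Omega,\qquad t_k\to0^+,\quad U\ni p_k\to0.\tag{4}
$$

The cone $T''(\Omega;z_0,v\,|\,U)$ is defined in the same way with $t_kr_k$ in place of $t_k^2$, where $r_k\to0^+$ and $t_k/r_k\to0$.

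For $U=\{0\}$ these are the usual *second-order tangent set* $T^2(\Omega;z_0,v)$ and *asymptotic second-order tangent cone* $T''(\Omega;z_0,v)$. Their *adjacent* versions $T^{2b}$ and $T''^{\,b}$ require suitable $w_k$ for every admissible choice of $t_k$ and $r_k$.

A *chain of length $j\ge0$* at a unit vector $v\in K$ is an orthonormal family $u_1,\dots,u_j$ in $v^\perp\cap\lambda^\perp$ with

$$
u_i\in T''(\Omega;z_0,v\,|\,U_{i-1}),\qquad U_i=\operatorname{span}\{u_1,\dots,u_i\},\quad U_0=\{0\}.
$$

Thus $u_1$ gives equality in (1). Let $\mathcal A_m$ be the set of pairs $(v,w)$ such that $v\in K$, $|v|=1$, and $w\in T^2(\Omega;z_0,v\,|\,U_j)$ for some chain of length $j\le m$.

For a sequence $z_k\to z_0$ in $\Omega\setminus\{z_0\}$ we write $y_k=z_k-z_0$. The sequence is *$m$-flat* if $d(y_k,W)=O(|y_k|^2)$ for some subspace $W$ with $\dim W\le m+1$. Put

$$
\Delta(z)=\frac{2(f(z)-f(z_0))}{|z-z_0|^2},\qquad
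\gamma(f)=\liminf_{\Omega\setminus\{z_0\}\ni z\to z_0}\Delta(z),\qquad
\gamma_m(f)=\inf_{(z_k)\ m\text{-flat}}\liminf_k\Delta(z_k),
$$

with $\inf\emptyset=+\infty$. Then $\gamma_0\ge\gamma_1\ge\dots\ge\gamma$. The point $z_0$ is a *strict local minimizer of order two* exactly when $\gamma(f)>0$.

The *depth* $\operatorname{dep}(\Omega;z_0,\lambda)$ is the least $m$ such that $\gamma_m(f)=\gamma(f)$ for all $f\in C^2$ with $\nabla f(z_0)=\lambda$. Lemma 2.3 below expresses $\gamma_m$ through $\mathcal A_m$.

Finally, let $\Phi$ be the face of $T^+$ that contains $\lambda$ in its relative interior, and set

$$
V=\Phi^\perp,\qquad K^b=\{v\in K: d(z_0+tv,\Omega)=O(t^2)\text{ as }t\to0^+\},\qquad L=\operatorname{span}K^b.
$$

### 2.2. Auxiliary Results

We begin with standard consequences of (3).

**Lemma 2.1.** (a) *There is $c>0$ such that, for $z,z'\in\Omega$ near $z_0$ and $\theta\in[0,1]$,*

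$$
d((1-\theta)z+\theta z',\Omega)\le c\theta|z-z'|^2,\qquad d(z'-z,T(\Omega;z))\le c|z-z'|^2 .
$$

(b) *For $v\in T\setminus\{0\}$ one has $T''(\Omega;z_0,v)=\operatorname{cl}(T+\mathbb Rv)$. Moreover, $T''^{\,b}(\Omega;z_0,v)\neq\emptyset$ if and only if $d(z_0+tv,\Omega)=O(t^2)$.*

*Proof.* (a) The value $G((1-\theta)z+\theta z')$ differs from $(1-\theta)G(z)+\theta G(z')\in C$ by $O(\theta|z-z'|^2)$. So (3) gives the first estimate. Dividing by $\theta$ and letting $\theta\to0^+$ gives the second.

(b) If $z_0+t_kv+\frac12t_kr_kw_k\in\Omega$ and $w_k$ converges, then $d(w_k,T+\mathbb Rv)=O(t_k/r_k)$ by (a). This gives one inclusion.

Conversely, let $w\in T+\mathbb Rv$ and $r_k\to0^+$. Then $v+\frac12r_kw\in T$ for large $k$. Hence $\Omega$ contains points $z_0+t_k(v+\frac12r_kw+o(r_k))$ with $0<t_k\le r_k/k$. Since $T''$ is closed, equality follows.

If $d(z_0+tv,\Omega)=O(t^2)$, then $0\in T''^{\,b}$. Otherwise $d_k:=d(z_0+t_kv,\Omega)\gg t_k^2$ for some $t_k\to0^+$. The choice $r_k=\sqrt{d_k}$ is admissible and satisfies $d_k\gg t_kr_k$, so $T''^{\,b}=\emptyset$. □

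By (a), $\langle\lambda,z-z_0\rangle\ge-c|\lambda||z-z_0|^2$ on $\Omega$ near $z_0$. Thus $\gamma(f)>-\infty$, and

$$
\sup_k\Delta(z_k)<\infty\quad\Longrightarrow\quad\langle\lambda,y_k\rangle=O(|y_k|^2).\tag{5}
$$

Part (b) of the next lemma is a step of the facial reduction of Borwein and Wolkowicz [4].

**Lemma 2.2.** (a) *There is $\delta>0$ with $\langle\lambda,y\rangle\ge\delta\, d(y,V)$ for all $y\in\operatorname{cl}(T+V)$. In particular, $K\subset V$.*

(b) *For every subspace $W\subsetneq V$, there is a unit vector in $V\cap W^\perp\cap\operatorname{cl}(T+W)$.*

(c) *Condition (1) holds for all $v\in K\setminus\{0\}$ if and only if $\dim V\le1$.*

*Proof.* (a) For some $\delta>0$ we have $\lambda+\mu\in\Phi$ whenever $\mu\in V^\perp$ and $|\mu|\le\delta$. Then $\langle\lambda+\mu,y\rangle\ge0$, and we minimize over $\mu$.

(b) The dual cone of $\operatorname{cl}(T+W)$ is $\Psi=T^+\cap W^\perp$, and it contains $\Phi$. If $\lambda$ were interior to $\Psi$ within $W^\perp$, the face $\Phi$ would contain $\Psi$. This would give $V\subset W$. Hence some unit vector $u\in W^\perp$ is nonnegative on $\Psi$ and vanishes at $\lambda$. By duality, $u\in\operatorname{cl}(T+W)$. Since $\lambda\in\operatorname{ri}\Phi$, also $u\in\Phi^\perp=V$.

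(c) If $\dim V\le1$ and $v\in K\setminus\{0\}$, then $V=\mathbb Rv$. So (1) follows from (a) and Lemma 2.1(b). If $\dim V\ge2$, apply (b) with $W=\{0\}$ to obtain a critical vector $v$. Applying it again with $W=\mathbb Rv$ gives a vector that violates (1). □

The next proof iterates the dichotomy of Jiménez and Novo [11, Lemma 3.4]. Orthonormal frames attached to convergent sequences are used, for a different purpose, in [5].

**Lemma 2.3.** *With $z^*$ ranging over $\partial_S^2f(z_0)(v)$,*

$$
\inf_{(v,w)\in\mathcal A_m}\Big[\langle\lambda,w\rangle+\min_{z^*}\langle z^*,v\rangle\Big]\le\gamma_m(f)\le\inf_{(v,w)\in\mathcal A_m}\Big[\langle\lambda,w\rangle+\max_{z^*}\langle z^*,v\rangle\Big].
$$

*For $f\in C^2$, both inequalities are equalities.*

*Proof.* Let $(v,w)\in\mathcal A_m$, with an associated sequence $z_k$ as in (4). This sequence is $m$-flat. Put $R(y)=f(z_0+y)-f(z_0)-\langle\lambda,y\rangle$. Since $|\nabla R(y)|=O(|y|)$ and $\langle\lambda,v+p_k\rangle=0$,

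$$
\Delta(z_k)=\langle\lambda,w\rangle+2R(t_kv)/t_k^2+o(1).
$$

The middle term is a weighted mean of the quotients $\langle v,\nabla f(z_0+sv)-\lambda\rangle/s$ over $0<s<t_k$. Its cluster points therefore lie between $\min_{z^*}\langle z^*,v\rangle$ and $\max_{z^*}\langle z^*,v\rangle$. This proves the right inequality.

For the left one, take an $m$-flat sequence, with subspace $W$, along which $\Delta$ has a finite limit. It suffices to find a subsequence associated with a pair in $\mathcal A_m$. We may assume that $y_k/|y_k|\to v$. By (5), $v\in K\cap W$. Put $t_k=\langle y_k,v\rangle$.

Suppose that a chain $u_1,\dots,u_i$ in $W$ has been found. Let $e_k=o(t_k)$ be the component of $y_k$ orthogonal to $\mathbb Rv+U_i$. If $e_k/t_k^2$ has a convergent subsequence, we obtain (4) with $U=U_i$ and stop.

Otherwise put $r_k=2|e_k|/t_k$ and pass to a subsequence with $e_k/|e_k|\to u_{i+1}$. Then $u_{i+1}\in T''(\Omega;z_0,v\,|\,U_i)$. Both $d(e_k,W)$ and $\langle\lambda,e_k\rangle$ are $O(t_k^2)=o(|e_k|)$, so $u_{i+1}\in W\cap\lambda^\perp$. As $\dim W\le m+1$, the process stops with $i\le m$. □

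Directions in $K^b$ can be removed from a sequence at an arbitrarily small cost.

**Lemma 2.4.** *Suppose that $\Delta(z_k)\to\alpha\in\mathbb R$, $y_k/|y_k|\to v$, and $d(y_k,W)=O(|y_k|^2)$ for a subspace $W$. Let $L'\subset W$ be a subspace spanned by vectors of $K^b$. Then*

$$
\gamma_j(f)\le\alpha,\qquad j=\dim W-\dim(L'+\mathbb Rv).
$$

*Proof.* This is immediate if $L'=\{0\}$. Otherwise choose a basis $a_1,\dots,a_l\in K^b$ of $L'$ and put $a=\sum a_i$. For small $b=\sum\beta_ia_i$ with $\beta_i\ge0$, convexity of $C$ gives

$$
d(G(z_0)+\nabla G(z_0)b,C)\le\frac1l\sum_i d(G(z_0)+l\beta_i\nabla G(z_0)a_i,C)=O(|b|^2).
$$

Hence $d(z_0+b,\Omega)=O(|b|^2)$ by (3).

Let $W'$ be a complement of $L'+\mathbb Rv$ in $W$, so that $\dim W'=j$. We can write

$$
y_k=t_k(v+\ell_k+p_k)+O(t_k^2),\qquad t_k/|y_k|\to1,\quad L'\ni\ell_k\to0,\quad W'\ni p_k\to0 .
$$

Fix a small $\varepsilon>0$ and put $b_k=t_k\big(a-\frac{1-\varepsilon}{\varepsilon}\ell_k\big)$. In the rest of the proof, $k$ is large depending on $\varepsilon$, and the constants $c$ do not depend on $\varepsilon$.

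The vector $b_k$ is a nonnegative combination of the $a_i$. So there is $z_k'\in\Omega$ with $|z_k'-z_0-b_k|\le ct_k^2$. Since $\langle\lambda,b_k\rangle=0$, we have $f(z_k')-f(z_0)\le ct_k^2$.

By Lemma 2.1(a), there is $z_k''\in\Omega$ within $c\varepsilon t_k^2$ of $(1-\varepsilon)z_k+\varepsilon z_k'$. With $v_\varepsilon=(1-\varepsilon)v+\varepsilon a$, the terms in $\ell_k$ cancel and

$$
z_k''-z_0=t_k\big(v_\varepsilon+(1-\varepsilon)p_k\big)+O(t_k^2).
$$

Thus $(z_k'')$ is $j$-flat. As $\nabla f$ is locally Lipschitz,

$$
f(z_k'')-f(z_0)\le(1-\varepsilon)(f(z_k)-f(z_0))+c\varepsilon t_k^2 .
$$

Therefore $\gamma_j(f)\le((1-\varepsilon)\alpha+2c\varepsilon)/|v_\varepsilon|^2$. Let $\varepsilon\to0$. □

All our lower bounds use the following obstruction to flatness.

**Lemma 2.5.** *Let $x_1,\dots,x_m$ be linear functionals, where $m\ge1$. If*

$$
|y_k|\gg|x_1(y_k)|\gg\dots\gg|x_m(y_k)|\gg|y_k|^2,\tag{6}
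$$

*then $(z_k)$ is not $(m-1)$-flat.*

*Proof.* Pass to a subsequence with $y_k/|y_k|\to v$, and put $x_0=\langle v,\cdot\rangle$. If $\dim W\le m$, some combination $\sum_{i=0}^mc_ix_i$ with $(c_i)\ne0$ vanishes on $W$. By (6), its value at $y_k$ is asymptotic to its first nonzero term. This term is not $O(|y_k|^2)$, so neither is $d(y_k,W)$. □

## 3. The Depth of Optimality Conditions for Mathematical Programming Problems

### 3.1. Necessary and Sufficient Conditions

**Theorem 3.1.** *Let $f,G$ be of class $C^{1,1}$, and let $z_0$ be a stationary point of $(P)$ satisfying Robinson's constraint qualification. Put*

$$
m=\big(\dim V-\max\{1,\dim L\}\big)_+ .
$$

*Then $\gamma_m(f)=\gamma(f)$, and so $\operatorname{dep}(\Omega;z_0,\lambda)\le m$. Moreover:*

(a) *If $z_0$ is a local minimizer, then for each $(v,w)\in\mathcal A_m$ there is $z^*\in\partial_S^2f(z_0)(v)$ with $\langle\lambda,w\rangle+\langle z^*,v\rangle\ge0$.*

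(b) *If there is $\beta>0$ such that*

$$
\langle\lambda,w\rangle+\langle z^*,v\rangle\ge\beta\quad\text{for all }(v,w)\in\mathcal A_m,\ z^*\in\partial_S^2f(z_0)(v),
$$

*then $z_0$ is a strict local minimizer of order two. For $f\in C^2$ the converse also holds.*

*Proof.* We may assume $\gamma(f)<\infty$ in proving the first assertion. Choose a sequence with $\Delta(z_k)\to\gamma(f)$ and $y_k/|y_k|\to v$. By Lemma 2.1(a), $d(y_k,T)=O(|y_k|^2)$. Then (5) and Lemma 2.2(a) give $d(y_k,V)=O(|y_k|^2)$.

Lemma 2.4 with $W=V$ and $L'=L$ yields $\gamma_m(f)\le\gamma(f)$, hence equality. Assertions (a) and (b) now follow from Lemma 2.3. □

**Remark 3.2.** If $\lambda\ne0$ and $n\ge2$, the depth is at most $n-2$. It is zero if $\dim V\le1$, which by Lemma 2.2(c) is the situation of [18, Theorem 3.4]. It is also zero if $L=V$. We do not assume that $\operatorname{cone}(D-F(z_0))$ is closed, as [18] does.

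In the statements of [18], the term $\nabla^2F(z_0)(v,v)$ appears inside the direction argument of $T^2(D;\cdot,\cdot)$. The chain rule [3, Proposition 3.33] adds it to $\nabla F(z_0)w$ instead. We read those statements in the form (2), which is the form used in their proofs.

### 3.2. A Matching Lower Bound

**Theorem 3.3.** *Let $T\subset\mathbb R^n$ be a closed convex cone, and let $\lambda\in T^+$ not vanish identically on $T$. Let $L_0$ be a subspace, possibly zero, spanned by vectors of $K=T\cap\lambda^\perp$. Suppose that*

$$
m:=\dim V-\max\{1,\dim L_0\}\ge1 .
$$

*Then there are compact convex sets $\Omega'\subset\Omega$ containing $z_0=0$ with the following properties.*

(a) *Both sets have tangent cone $T$ at $0$, and $L=L_0$ for both.*

(b) *For every $v\ne0$, they have the same sets $T^{2b}(\cdot\,;0,v)$ and $T''^{\,b}(\cdot\,;0,v)$. They have the same cones $T''(\cdot\,;0,v\,|\,U)$ for all $U$, and the same sets $T^2(\cdot\,;0,v\,|\,U)$ whenever $\dim U<m$.*

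(c) *For every $C^{1,1}$ submanifold $M$ through $0$ with $\dim M\le m$, the sets $\Omega\cap M$ and $\Omega'\cap M$ agree near $0$.*

(d) *The function $f(z)=\langle\lambda,z\rangle-\frac12|z|^2$ satisfies $f(z)\ge\frac12|z|^2$ on $\Omega'$, but $0$ is not a local minimizer of $f$ on $\Omega$.*

*Moreover, $\operatorname{dep}(\Omega;0,\lambda)=m$.*

*Proof.* *Step 1: vectors of $T$ with $m$ separated scales.* Choose a basis $a_1,\dots,a_l\in K$ of $L_0$. Choose a unit vector $v_0\in K$, taking it in $L_0$ if $L_0\ne\{0\}$. If $L_0=\{0\}$, such a vector exists by Lemma 2.2(b).

Put $V_0=L_0+\mathbb Rv_0$, which has codimension $m$ in $V$. Repeated use of Lemma 2.2(b) gives unit vectors

$$
u_i\in V\cap V_{i-1}^\perp\cap\operatorname{cl}(T+V_{i-1}),\qquad V_i=V_{i-1}+\mathbb Ru_i\qquad(1\le i\le m).
$$

Set $x_i=\langle u_i,\cdot\rangle$ for $i\le m$, and $x_{m+1}=4\langle\lambda,\cdot\rangle$. We claim that for every $N\ge1$ there is $g\in T\setminus\{0\}$ with

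$$
|g|\ge Nx_1(g),\qquad x_i(g)\ge Nx_{i+1}(g)\quad(1\le i\le m),\qquad x_{m+1}(g)=|g|^2.\tag{7}
$$

By downward induction on $i=m+1,\dots,1$, we find $y^i\in T$ such that

$$
x_{m+1}(y^i)>0,\qquad x_j(y^i)>Nx_{j+1}(y^i)\quad(i\le j\le m).
$$

The vector $y^{m+1}$ exists because $\lambda$ does not vanish on $T$. Given $y^{i+1}$, the vector $y^{i+1}+Ru_i$ satisfies the inequalities required of $y^i$ when $R$ is large. It belongs to $\operatorname{cl}(T+V_{i-1})$. The inequalities are strict and involve only functionals vanishing on $V_{i-1}$, so they also hold at some $y^i\in T$.

For large $R$, the vector $y=y^1+Rv_0$ satisfies in addition $|y|\ge Nx_1(y)$. Then $g=x_{m+1}(y)\,y/|y|^2$ satisfies (7). Note that (7) forces $|g|\le1/N$.

*Step 2: the set $\Omega$.* Let $(b_k)_{k\ge1}$ be dense in $\{b\in T:\langle\lambda,b\rangle=1\}$. Put $t_0=1/2$. Given $g_1,\dots,g_{k-1}$, choose $A_k\ge1$ such that

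$$
|y|\le A_k\langle\lambda,y\rangle\quad\text{for }y\in\{b_1,\dots,b_k,g_1,\dots,g_{k-1}\}.
$$

This inequality extends to nonnegative combinations of these vectors. Choose $g_k$ satisfying (7) with $N=N_k:=\max\{kA_k,t_{k-1}^{-2}\}$. Put $t_k=|g_k|$ and $h_k=t_kb_k/|b_k|$. Then

$$
t_k\le t_{k-1}^2,\qquad A_kt_k\le1/k,\qquad\langle\lambda,g_k\rangle=t_k^2/4 .
$$

Let $P$ be the convex cone generated by $a_1,\dots,a_l$, with $P=\{0\}$ if $l=0$. Define

$$
\Gamma=\{a+\tau b_1: a\in P,\ 64|a|^2\le\tau\le1\},\qquad
\Omega=\Gamma+\sum_{k\ge1}\big([0,g_k]+[0,h_k]\big).
$$

The set $\Omega$ is compact and convex. It lies in $T$ and contains $0$ and every $h_k$. The rays through the $b_k$ are dense in $T$, so $T(\Omega;0)=T$.

For every $z\in\Omega$ and every $k$, we can group the summands as $z=a+y+\theta g_k+y'$. Here $a\in P$, $\theta\in[0,1]$, and $y'$ collects the segments of index greater than $k$. The vector $y$ collects the remaining terms, including $\tau b_1$. Since $\lambda$ is nonnegative on each summand,

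$$
64|a|^2\le\langle\lambda,z\rangle,\qquad|y|\le A_k\langle\lambda,z\rangle,\qquad\theta t_k^2\le4\langle\lambda,z\rangle,\qquad|y'|\le4t_{k+1}.\tag{8}
$$

The inclusion $\Gamma\subset\Omega$ gives $a_i\in K^b$, so $L_0\subset L$. Conversely, let $v\in K^b$ and $s=t_k^{3/2}$. Choose $z\in\Omega$ with $z=sv+O(s^2)$. Then $\langle\lambda,z\rangle=O(s^2)$, and (8) shows that $y$, $\theta g_k$ and $y'$ are all $o(s)$. Hence $v\in L_0$, and $L=L_0$.

*Step 3: points of small height.* Put

$$
\Sigma=\{z\in\Omega:\langle\lambda,z\rangle<|z|^2\}.
$$

For small $z\in\Sigma$, let $s=|z|$ and choose $k$ with $16t_{k+1}<s\le16t_k$. By (8),

$$
|a|\le s/8,\qquad|y|\le16s/k,\qquad|y'|\le s/4 .
$$

Thus $\theta t_k\ge s/2$ for large $k$. Together with $\theta t_k^2\le4s^2$, this gives $s\ge t_k/8$ and $\theta\ge1/16$.

For $1\le i\le m$ we have $x_i(a)=0$ and $x_i(g_k)\ge kA_kt_k^2$. Consequently

$$
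x_i(z)=\theta x_i(g_k)+O(A_kt_k^2)=(\theta+o(1))\,x_i(g_k).
$$

Since $s\asymp t_k$ and $N_k\to\infty$, every sequence in $\Sigma$ tending to $0$ satisfies (6). By Lemma 2.5,

$$
\text{an $(m-1)$-flat sequence has only finitely many terms in }\Sigma.\tag{9}
$$

*Step 4: the set $\Omega'$.* Let $\varphi(z)=\langle\lambda,z\rangle-|z|^2$ and

$$
\Omega'=\Omega\setminus\Sigma=\Omega\cap\{\varphi\ge0\}.
$$

This set is compact and convex. A small positive multiple $b$ of $b_1$ lies in $\Omega$ and has $\varphi(b)>0$. On $\Omega$ we have $\varphi(z)\ge-|z|^2$. By concavity, $(1-\theta)z+\theta b\in\Omega'$ for small $z\in\Omega$ and $\theta=|z|^2/\varphi(b)$. Therefore

$$
d(z,\Omega')=O(|z|^2)\qquad(z\in\Omega).
$$

Corrections of this size do not affect $T$, $K^b$, or any of the asymptotic cones. This proves (a) and the part of (b) about cones.

The sequences defining $T^{2b}$, or $T^2(\cdot\,|\,U)$ with $\dim U<m$, are $(m-1)$-flat. So are sequences tending to $0$ in $\Omega\cap M\setminus\{0\}$, with $M$ as in (c). Hence (9) proves the rest of (b), and also (c).

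On $\Omega'$ we have $f\ge\frac12|\cdot|^2$, whereas $f(g_k)=-t_k^2/4$. This proves (d). On $\Omega$, (9) now gives $\gamma_{m-1}(f)\ge1$, while $\gamma(f)\le-1/2$. So the depth is at least $m$, and Theorem 3.1 gives equality. □

**Remark 3.4.** By Lemma 2.1(b), the cones in (1) are determined by $T$. Suppose that $\lambda$ does not vanish on $T$ and that (1) fails. Then $\dim V\ge2$, and Theorem 3.3 gives a convex set with the same asymptotic cones on which (2) holds at a point that is not a local minimizer. For such $\lambda$, no weaker requirement on $\lambda$ and the cones $T''$ can replace (1) in the class of problems considered here.

The obstruction does not depend on the form of (2). By (b) and (d), no criterion that uses only the objective and the tangent data listed in (b) can characterize quadratic growth.

### 3.3. Semialgebraic Feasible Sets

For $a\in\mathbb R^n$ write $f_a=f+\langle a,\cdot\rangle$. We use quantifier elimination, definable choice, the monotonicity theorem and $C^2$ cell decomposition for semialgebraic sets; see [7].

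**Theorem 3.5.** *Suppose that $\Omega$ is semialgebraic and that Robinson's constraint qualification holds at all its points. For $m\ge1$, the set*

$$
B_m=\{(z,\lambda): z\in\Omega,\ \lambda\in T(\Omega;z)^+,\ \operatorname{dep}(\Omega;z,\lambda)\ge m\}
$$

*is semialgebraic, and is empty or has dimension at most $n-m-1$.*

*For $f\in C^2$, the same bound holds for the Hausdorff dimension of the set of $a$ such that $\gamma_{m-1}(f_a)\ne\gamma(f_a)$ at some stationary point of $f_a$. Both bounds are attained by a convex set whenever $1\le m\le n-2$.*

*Proof.* For $C^2$ objectives, $\gamma$ and $\gamma_j$ depend only on the second-order Taylor polynomial. Adding a multiple of $|z-z_0|^2$ shifts them all by the same amount. Thus the depth at $(z_0,\lambda)$ is at least $m$ exactly when some quadratic form $Q$ satisfies

$$
\gamma(g)<0\le\gamma_{m-1}(g),\qquad g(z)=\langle\lambda,z-z_0\rangle+Q(z-z_0).\tag{10}
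$$

The inequality $\gamma_{m-1}(g)<0$ says that, for some $c>0$ and some subspace $W$ with $\dim W\le m$, there are arbitrarily small $y\ne0$ with

$$
z_0+y\in\Omega,\qquad c\,d(y,W)\le|y|^2,\qquad g(z_0+y)\le-c|y|^2 .
$$

Omitting the middle condition expresses $\gamma(g)<0$. These are first-order formulas, so $B_m$ is semialgebraic.

Suppose that $B_m\ne\emptyset$, and take a $C^2$ cylindrical cell $\mathcal C\subset B_m$ of dimension $b=\dim B_m$. The projection $(z,\lambda)\mapsto z$ is a submersion of $\mathcal C$ onto a $C^2$ manifold $M\subset\Omega$, of dimension $e$ say.

Fix $z_0\in M$, and let $\Lambda$ be the fibre over $z_0$. It has dimension $b-e$. Let $L'$ be the tangent space of $M$ at $z_0$. Every $\lambda\in\Lambda$ is orthogonal to $L'$, and $L'\subset K^b$.

By definable choice, select $Q$ in (10) semialgebraically in $\lambda\in\Lambda$. Restricting to a piece of $\Lambda$, we obtain semialgebraic $C^1$ maps $\xi\mapsto\lambda(\xi)$ and $\xi\mapsto Q_\xi$ on a closed cube $I\subset\mathbb R^{b-e}$, the first being an immersion. Let $g_\xi$ be the corresponding objective, and put

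$$
\phi_t(\xi)=t^{-2}\min\{g_\xi(z):z\in\Omega,\ |z-z_0|=t\},\qquad\psi_t=\min\{\phi_t,0\}.
$$

These functions are defined for all small $t>0$, because $\Omega$ is semialgebraic and $z_0$ is not isolated. Each is Lipschitz in $\xi$. By the monotonicity theorem, $\phi_t(\xi)\to\gamma(g_\xi)/2<0$ as $t\to0^+$. By Lemma 2.1(a), the $\psi_t$ are uniformly bounded.

The family $\psi_t$ is semialgebraic. So the number of its intervals of monotonicity on a coordinate line is bounded independently of the line and of $t$. It follows that $\int_I|\nabla\psi_t|$ is bounded. By Fatou's lemma, there are an interior point $\xi$ and a sequence $t_k\to0^+$ for which the gradients $\nabla\psi_{t_k}(\xi)$ exist and are bounded. For large $k$, we have $\psi_{t_k}=\phi_{t_k}$ near $\xi$.

Let $z_k$ attain the minimum defining $\phi_{t_k}(\xi)$. The function $\xi'\mapsto t_k^{-2}g_{\xi'}(z_k)-\phi_{t_k}(\xi')$ is minimal at $\xi$. Differentiating gives $\nabla\lambda(\xi)^{\mathsf T}y_k=O(t_k^2)$. Hence

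$$
d(y_k,W)=O(t_k^2),\qquad W:=(\operatorname{range}\nabla\lambda(\xi))^\perp\supset L',\qquad\dim W=n-b+e .
$$

If $b=e$, this holds trivially with $W=\mathbb R^n$. Write $g=g_\xi$ and $\lambda=\lambda(\xi)$, and assume that $y_k/t_k\to v$.

We claim that $v\notin L'$. Otherwise there are $(z_k',\lambda_k)\in\mathcal C$ with

$$
z_k'=z_0+t_kv+O(t_k^2),\qquad\lambda_k=\lambda+O(t_k).
$$

As $z_k-z_k'=o(t_k)$, Lemma 2.1(a) gives $\langle\lambda_k,z_k-z_k'\rangle\ge-o(t_k^2)$. Therefore $g(z_k')\le g(z_k)+o(t_k^2)$. The sequence $(z_k')$ is $0$-flat, so $\gamma_0(g)<0$, contrary to (10).

Lemma 2.4 now gives $\gamma_j(g)<0$ for $j=\dim W-e-1=n-b-1$. By (10), $j\ge m$, which is the bound on $b$. The exceptional perturbations lie in the image of $B_m$ under the locally Lipschitz map $(z,\lambda)\mapsto\lambda-\nabla f(z)$. This gives the second bound.

For sharpness, put $\theta_i=i/(m+1)$ and consider the convex semialgebraic set

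$$
\Omega=\{(x_0,\dots,x_m,s)\in\mathbb R_+^{m+2}: x_0^{1+\theta_i}\le x_i\le x_0^{1-\theta_i}s^{\theta_i},\ 1\le i\le m\}\times\mathbb R_+^{n-m-2}.
$$

Let the first $m+1$ coordinates of $\lambda$ be zero and the other $n-m-1$ be positive. A feasible sequence tending to $0$ with $\langle\lambda,z\rangle=O(|z|^2)$ has $|z|\asymp x_0$ and $x_i\asymp x_0^{1+\theta_i}$. By (5) and Lemma 2.5, $\gamma_{m-1}=+\infty$ for every $C^2$ objective with gradient $\lambda$ at $0$.

The feasible curve $(t,t^{1+\theta_1},\dots,t^{1+\theta_m},t^2,0)$ shows that $\gamma<\infty$. These $\lambda$ form a set of dimension $n-m-1$, as do the perturbations $\lambda-\nabla f(0)$. □

**Remark 3.6.** Drusvyatskiy et al. [8] prove that parabolic conditions are exact outside a set of perturbations of codimension at least one. Their result covers all lower semicontinuous semialgebraic functions. For $(P)$ under Robinson's constraint qualification, the case $m=1$ of Theorem 3.5 improves the codimension to two. Each further iteration gains one more codimension, and in general no more.

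## 4. Example and Application

### 4.1. An Example

Convexity cannot replace semialgebraicity in Theorem 3.5. For $m=n-2$ that theorem gives dimension at most one, while the following convex set gives dimension $n$.

**Example 4.1.** *Let $n\ge3$, and let $f(x,s)=-\frac12|x|^2$ on $\mathbb R^{n-1}\times\mathbb R$. There are a compact convex set $\Omega$ and a set $\mathcal E\subset\mathbb R^n$ of Hausdorff dimension $n$ such that, for every $a\in\mathcal E$, the function $f_a$ has a stationary point on $\Omega$ at which*

$$
\gamma(f_a)<0<\gamma_{n-3}(f_a).
$$

*The depth at each of these points is $n-2$.*

*Proof.* *The set.* Put $m=n-2$ and $t_0=1$. For $k\ge1$ let

$$
R_k=4^{k+1}n,\qquad t_k=2^{-(k+k_0)!},\qquad r_k=t_k^{1/n},\qquad v_k=(1,r_k,\dots,r_k^m).
$$

Choose $k_0$ so large that $64R_kt_k\le t_{k-1}$ for all $k\ge1$. Note that $1\le|v_k|^2\le n$ and $|v_k|\to1$. Let $P_k$ be the convex hull of the points

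$$
e_{k,j}=\big(jt_kv_k,\ \tfrac12R_kt_k^2j(j-1)\big),\qquad j\in\mathbb Z,\quad0\le j\le\frac{2n}{R_kt_k}.
$$

These points have norm $O(1/R_k)$. Hence $\Omega=\sum_kP_k$ is compact and convex.

*The perturbations.* Let $E$ be the set of $p\in[0,1]^{n-1}$ such that, for every $k$,

$$
\langle p,v_k\rangle=R_kt_kj_k-\eta_kt_k\quad\text{for some }j_k\in\mathbb Z,\ \eta_k\in[\tfrac18,\tfrac14].\tag{11}
$$

Both $j_k$ and $j_k+1$ are then admissible indices for $P_k$. Put

$$
z(p)=(x(p),s(p))=\sum_ke_{k,j_k},\qquad
\mathcal E=\{(x(p)-\mu p,\ \mu):p\in E,\ 1\le\mu\le\tfrac32\}.
$$

Fix all coordinates of $p$ except the first. Condition (11) restricts that coordinate to intervals of length $t_k/8$, repeated with period $R_kt_k$. Each interval of level $k-1$ contains at least $\nu_k=\lceil t_{k-1}/(16R_kt_k)\rceil$ intervals of level $k$. Their gaps are at least $\varepsilon_k=R_kt_k/2$. By [9, Example 4.6], the resulting set has Hausdorff dimension at least

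$$
\liminf_k\frac{\log(\nu_1\cdots\nu_{k-1})}{-\log(\nu_k\varepsilon_k)}=1 .
$$

Thus $E\times[1,\frac32]$ has fibres of dimension one over an $(n-1)$-dimensional box. By the slicing inequality [13, Theorem 7.7], it has dimension $n$.

For $p,p'\in E$, (11) gives $|\langle p-p',v_k\rangle|\ge\frac12R_kt_k|j_k-j_k'|$. Therefore

$$
|x(p)-x(p')|\le\sum_k\frac{2n}{R_k}|p-p'|\le\frac12|p-p'| .
$$

The parametrization of $\mathcal E$ by $(p,\mu)$ consequently has a Lipschitz inverse. So $\mathcal E$ has dimension $n$.

*Failure of optimality.* Fix $a=(x(p)-\mu p,\mu)\in\mathcal E$, and put $\lambda_p=(-p,1)$. Then $\nabla f_a(z(p))=\mu\lambda_p$, and

$$
\langle\lambda_p,e_{k,j_k+i}-e_{k,j_k}\rangle=t_k^2\big(\tfrac12R_ki(i-1)+\eta_ki\big).
$$

A vector of $P_k-e_{k,j_k}$ has first component $c_kv_k$ for some $c_k\in\mathbb R$. Its inner product $h_k$ with $\lambda_p$ satisfies

$$
h_k\ge\tfrac18t_k|c_k|,\qquad h_k\ge\tfrac14R_k\,d(c_k,[0,t_k])^2.\tag{12}
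$$

Indeed, both inequalities hold at the vertices, and their right sides are convex. In particular, $z(p)$ is stationary.

For $z\in\Omega$, decompose $z-z(p)$ into such vectors. Put $\xi=\sum c_kv_k$, $\rho=|\xi|$ and $h=\sum h_k$. Then

$$
z-z(p)=(\xi,\langle p,\xi\rangle+h),\qquad f_a(z)-f_a(z(p))=\mu h-\tfrac12\rho^2 .
$$

Replacing $e_{k,j_k}$ by $e_{k,j_k+1}$ moves $z(p)$ by a distance comparable to $t_k$. It lowers $f_a$ by at least $t_k^2/8$. Thus $\gamma(f_a)<0$.

*Flat sequences.* Suppose that $z\to z(p)$ with $h<\rho^2$. Choose $k$ with $8t_{k+1}<\rho\le8t_k$. By (12),

$$
\sum_{j<k}|c_j|\le\frac{8\rho^2}{t_{k-1}}=o(\rho),\qquad
\sum_{j>k}|c_j|\le\sum_{j>k}\Big(t_j+\frac{2\rho}{\sqrt{R_j}}\Big)\le\frac\rho4+o(\rho).
$$

Hence $\rho/2\le|c_k|\le2\rho$ for large $k$. The first inequality in (12) then gives $\rho\ge t_k/16$. So $|z-z(p)|\asymp|c_k|\asymp t_k$.

Write $\xi=(\xi_0,\dots,\xi_m)$. For $1\le i\le m$,

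$$
\xi_i=c_kr_k^i+O\big(t_k^2/t_{k-1}+t_kr_{k+1}\big)=(1+o(1))\,c_kr_k^i .
$$

Thus $|\xi_i|\asymp t_k^{1+i/n}$, and (6) holds.

By Lemma 2.5, every $(m-1)$-flat sequence eventually satisfies $h\ge\rho^2$. At such points,

$$
f_a(z)-f_a(z(p))\ge h/2\ge c|z-z(p)|^2
$$

with a fixed $c>0$. Therefore $\gamma_{n-3}(f_a)>0$. The depth is at least $n-2$, and equality follows from Theorem 3.1. □

### 4.2. Application to an Optimal Control Problem

The control problem of [18, Section 4.2] has one smooth scalar inequality at each of $N$ stages. Its tangent cone contains a subspace whose dimension is at least the total number of control variables minus $N$. By Lemma 2.2, condition (1) can therefore hold only if there are at most $N+1$ control variables.

For that problem, with $C^{1,1}$ data and Robinson's constraint qualification, the depth is zero. Indeed, $C$ and $T$ are polyhedral, so $K^b=K$ and $\operatorname{span}K=V$. We now show that general convex stage constraints behave very differently.

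Let $N\ge2$. Consider states $x_k=(a_k,s_k,p_k,q_k)\in\mathbb R^4$ and controls $u_k=(u_k^1,u_k^2)\in\mathbb R^2$. The problem is to

$$
\text{minimize}\quad s_N-2a_N^2\tag{13}
$$

subject to the state equations

$$
x_0=0,\qquad x_1=(u_0^1,u_0^2,u_0^2,u_0^1),\qquad x_{k+1}=(a_k,s_k,u_k^1,u_k^2)\quad(1\le k<N),\tag{14}
$$

and the constraints

$$
u_0\in\mathbb R^2_+,\qquad(x_k,u_k)\in D_1\quad(1\le k<N),\qquad(a_N,p_N,q_N)\in D_2.\tag{15}
$$

Here

$$
D_1=\{(a,s,p,q,u^1,u^2)\in\mathbb R_+^6:u^1\le\sqrt{ap},\ u^2\le\sqrt{sq}\},\qquad
D_2=\{(a,p,q)\in\mathbb R_+^3:a\le(pq)^{1/3}\}.
$$

Both sets are closed, convex and semialgebraic, and neither depends on $k$ or $N$.

**Theorem 4.2.** *The zero process is a stationary point of (13)–(15) at which Robinson's constraint qualification holds. It is not a local minimizer, its depth is $2N-3$, and $\mathcal A_m=\emptyset$ for all $m<2N-3$.*

*Proof.* The equations (14) are defined by a surjective linear map. The controls $u_0=(\frac14,\frac14)$ and $u_k=(\frac15,\frac15)$ for $k\ge1$ give interior points of all the sets in (15). This implies Robinson's constraint qualification. The gradient of the objective at zero is the functional $s_N$, which is nonnegative on the feasible set. So zero is stationary.

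Write $a=u_0^1$, $s=u_0^2$ and $\theta_k=2^{1-k}$. By induction, every feasible process satisfies

$$
p_k\le a^{1-\theta_k}s^{\theta_k},\qquad q_k\le a^{\theta_k}s^{1-\theta_k}\qquad(1\le k\le N).\tag{16}
$$

Hence $a^3\le p_Nq_N\le as$, and so $s\ge a^2$. Equality holds on the feasible curve

$$
a=t,\qquad s=t^2,\qquad p_k=t^{1+\theta_k},\qquad q_k=t^{2-\theta_k}.\tag{17}
$$

The objective equals $-t^2$ on this curve, so zero is not a local minimizer.

Take any $C^2$ objective $f$ with the same gradient at zero. Consider nonzero feasible processes $z\to0$ along which $\Delta$ is bounded above. By (5), $s=O(|z|^2)$, and by (16), $|z|\asymp a+s$. Thus $|z|\asymp a$ and $s\asymp a^2$.

The terminal constraint and (16) give $p_N\asymp a^{1+\theta_N}$ and $q_N\asymp a^{2-\theta_N}$. Working backwards with $p_k\ge p_{k+1}^2/a$ and $q_k\ge q_{k+1}^2/s$, we obtain

$$
p_k\asymp a^{1+\theta_k},\qquad q_k\asymp a^{2-\theta_k}\qquad(2\le k\le N).
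$$

These exponents take exactly $2N-3$ distinct values, all in $(1,2)$. By Lemma 2.5, $\gamma_m(f)=+\infty$ for $m<2N-3$. Lemma 2.3 then gives $\mathcal A_m=\emptyset$ for these $m$.

Along all the sequences just considered, $z/a$ tends to the same nonzero vector $v$, and

$$
\Delta(z)=\frac{2s/a^2+\langle\nabla^2f(0)v,v\rangle}{|v|^2}+o(1).
$$

Since $s\ge a^2$, the value $\gamma(f)$ is finite and is attained in the limit along (17). Up to a term of order $t^2$, that curve lies in a subspace of dimension $2N-2$. Sequences on it are therefore $(2N-3)$-flat, and $\gamma_{2N-3}(f)=\gamma(f)$. □

## References

[1] Benko, M., Gfrerer, H., Ye, J.J., Zhang, J., Zhou, J.: Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems. arXiv:2203.10015

[2] Bonnans, J.F., Cominetti, R., Shapiro, A.: Second order optimality conditions based on parabolic second order tangent sets. SIAM J. Optim. **9**, 466–492 (1999)

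[3] Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)

[4] Borwein, J.M., Wolkowicz, H.: Regularizing the abstract convex program. J. Math. Anal. Appl. **83**, 495–530 (1981)

[5] Cabrer, L.M., Mundici, D.: Severi–Bouligand tangents, Frenet frames and Riesz spaces. Adv. Appl. Math. **64**, 1–20 (2015)

[6] Christof, C., Wachsmuth, G.: No-gap second-order conditions via a directional curvature functional. arXiv:1707.07579

[7] van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)

[8] Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)

[9] Falconer, K.: Fractal Geometry: Mathematical Foundations and Applications, 2nd edn. Wiley, Chichester (2003)

[10] Huy, N.Q., Tuyen, N.V.: New second-order optimality conditions for a class of differentiable optimization problems. J. Optim. Theory Appl. **171**, 27–44 (2016)

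[11] Jiménez, B., Novo, V.: Optimality conditions in differentiable vector optimization via second-order tangent sets. Appl. Math. Optim. **49**, 123–144 (2004)

[12] Ma, X., Ouyang, W., Ye, J.J., Zhang, B.: On second-order weak sharp minima of general nonconvex set-constrained optimization problems. arXiv:2507.12682

[13] Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge (1995)

[14] Mohammadi, A., Mordukhovich, B.S., Sarabi, M.E.: Parabolic regularity in geometric variational analysis. Trans. Amer. Math. Soc. **374**, 1711–1763 (2021)

[15] Ouyang, W., Ye, J.J., Zhang, B.: New second-order optimality conditions for directional optimality of a general set-constrained optimization problem. arXiv:2404.17696

[16] Penot, J.-P.: Second-order conditions for optimization problems with constraints. SIAM J. Control Optim. **37**, 303–318 (1998)

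[17] Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)

[18] Thuy, L.Q., Toan, N.T.: Second-order necessary and sufficient optimality conditions under asymptotic cones for optimization problems and applications to control optimal problems. Results Math. **80**, 226 (2025)
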